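# STOCHASTIC GAMES OVER ORDERED FIELDS

Claude

*Autonomous unpublished manuscript*

*Introduction.*—Let $K$ be an ordered field and $R$ its real closure. A stochastic game over $K$ has positions $k=1,\dots,N$, at each of which two players have finitely many alternatives. The numbers of positions and alternatives make up its *format*. When $i,j$ are chosen at position $k$, the second player pays $a_{ij}^k$ to the first, and play passes to position $l$ with probability $p_{ij}^{kl}$. These coefficients lie in $K$, and the *stop probabilities* $1-\sum_l p_{ij}^{kl}$ are positive. Given $s\in K$ with $0<s<1$, we speak of an *$s$-game* if no stop probability is less than $s$.

Write val for the value of a matrix game, and put

$$(T\vec z)^k=\operatorname{val}\Big[a_{ij}^k+\sum_l p_{ij}^{kl}z^l\Big],\qquad \|\vec z\|=\max_k|z^k|.$$

Shapley[1] proved that in a real $s$-game $T$ has a unique fixed point $\vec\phi$, and that

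$$\|T\vec z-\vec\phi\|\le(1-s)\|\vec z-\vec\phi\|.\tag{1}$$

We call the $\phi^k$ the *values* of the game. The payoff $H^k(\vec x,\vec y)$ of two stationary strategies, starting from $k$, is a rational function of the strategies and the coefficients, and

$$\min_{\vec y}\max_{\vec x}H^k(\vec x,\vec y)=\max_{\vec x}\min_{\vec y}H^k(\vec x,\vec y).\tag{2}$$

Both sides equal $\phi^k$, and optimal strategies of the matrix games in $T\vec\phi$ furnish a saddle point. For each format these are first-order statements, so by Tarski's principle they hold over $R$.[2]

Call the game *solvable in $K$* if every $H^k$ has a saddle point among the strategies with coordinates in $K$. This is equivalent to $\vec\phi\in K^N$. In one direction we use Weyl's theorem[3] that a matrix game has its value and a pair of optimal strategies in any ordered field containing its entries. In the other, a stationary strategy always has a pure stationary best reply, so a saddle point over $K$ remains one over $R$.

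Shapley remarked that (2), unlike Weyl's theorem, fails in some ordered fields. We ask in which fields it holds. If the stop probabilities are unrestricted, the answer is the real closed fields. If they are bounded below by a given rational $s$, the class is larger: (2) is then equivalent to Hensel's lemma for the finite elements of $K$, together with real closedness of the residue field.

Both answers come from an exact description of the values of $s$-games, valid for every $K$ and $s$. These values form a field, and each is the value of a one-position game whose law of motion depends only on $s$ and on the degree of the value. For real games of a fixed format, we deduce the order of the number of arithmetic operations needed to raise the stop probability while preserving a value.

Earlier work on Shapley's remark has mainly sought classes of games that are solvable in the field of their coefficients.[4] The result closest to ours is that of Asadi and Chatterjee.[5] Settling a conjecture of Oliu-Barton and Vigeral, they showed that every real algebraic number of degree $d$ is the value of a rational one-position game of size $d\times d$. Their stop probabilities depend on the number, and their proof uses the density of $\mathbb Q$ in $\mathbb R$. A general $K$ is not dense in $R$, and we shall use an algebraic identity instead.

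*A Restriction on the Values.*—Fix $s$, and let $K\subseteq F\subseteq R$. We say that the field $F$ *brackets* a positive $z\in R$ if

$$sc\le z\le c\quad\text{for some }c\in F.$$

We say that $F$ is *$s$-dense* in a larger field if it brackets all the positive elements of that field.

To bracket $z$ it is enough to have $s^nc\le z\le c$ for some $n$, since the points $s^ic$ subdivide this interval. It follows that sums and products of bracketed elements are bracketed, that $s$-density is transitive, and that $s$-density is the same as $s^2$-density.

By Zorn's lemma there is a maximal subfield of $R$ in which $K$ is $s$-dense. For the rest of this section, let $F$ be such a field.

LEMMA 1. *If $\alpha\in R$ is not in $F$, there is an $e\in F$ such that $F$ does not bracket $|\alpha-e|$.*

*Proof:*[6] Suppose the contrary. Call $\beta\in R$ a neighbor of $\alpha$ if the closed interval between them contains no element of $F$. Thus $\alpha$ is its own neighbor. A neighbor $\beta$ compares with each element of $F$ just as $\alpha$ does, so $F$ brackets $|\beta-e|$ for every $e\in F$. Choose a neighbor $\beta$ of least degree over $F$. We shall show that $F$ is $s$-dense in $F(\beta)$, contrary to maximality.

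A positive element of $F(\beta)$ has the form $g(\beta)$, where $g\in F[t]$ has smaller degree than $\beta$. No root in $R$ of $g$, or of a nonzero derivative of $g$, is a neighbor. Moreover $|\beta|$, being algebraic over $F$, is bounded by an element of $F$. Hence there are $a,b\in F$, with $a<\beta<b$, such that none of these roots lies in the open interval $(a,b)$.

Let $P$ consist of the linear combinations of the polynomials $(t-a)^i(b-t)^j$ with non-negative coefficients in $F$. For formal integrals we have

$$\int_a^t(u-a)^i(b-u)^j\,du=\frac{(t-a)^{i+1}(b-t)^j}{i+1}+\frac{j}{i+1}\int_a^t(u-a)^{i+1}(b-u)^{j-1}\,du,$$

the last term being absent when $j=0$. So $P$ is closed under $\int_a^t$ and, by symmetry, under $\int_t^b$.

If $h\in F[t]$ is positive on $(a,b)$ and one of $\pm h'$ is in $P$, then $h\in P$, because

$$h(t)=h(a)+\int_a^th'=h(b)+\int_t^b(-h').$$

Working back from the last nonzero derivative of $g$, with suitable signs, we obtain $g\in P$. Since $\beta-a$ and $b-\beta$ are bracketed, so is $g(\beta)$. This proves the lemma.

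Now take any $s$-game over $K$, and let $\vec e\in F^N$. By Weyl's theorem $\|T\vec e-\vec e\|$ is in $F$. By (1),

$$s\|\vec e-\vec\phi\|\le\|T\vec e-\vec e\|\le(2-s)\|\vec e-\vec\phi\|\le s^{-1}\|\vec e-\vec\phi\|.$$

Therefore $\|\vec e-\vec\phi\|$ is either zero or bracketed by $F$. Choose $e^k=\phi^k$ when $\phi^k\in F$, and otherwise choose $e^k$ by Lemma 1. None of the nonzero numbers $|e^k-\phi^k|$ is then bracketed, so the norm must be zero. Thus

$$\vec\phi\in F^N.\tag{3}$$

*Reduction to a Game with One Position.*—A one-position game is given by a payoff matrix $A$ and a matrix $S$ of stop probabilities. Its value is the unique $z$ with $\operatorname{val}[A-zS]=0$. We call it a *staircase game with parameter $s$* if the matrices are square and

$$S_{ij}=s\quad(i<j),\qquad S_{ij}=1\quad(i\ge j).$$

Our aim is to show that these games already produce every value that (3) permits.

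For a permutation $w$ of $1,\dots,d$, let $D(w)$ be the set of indices $k$ with $w(k)>w(k+1)$.

LEMMA 2.[7] *Let $\alpha,\beta$ be distinct roots of a polynomial $f$ of degree $d$ over a field of characteristic zero. Then, with $k$ ranging over $1,\dots,d-1$,*

$$\sum_w\ \prod_{k\in D(w)}f^{(k)}(\beta)\prod_{k\notin D(w)}f^{(k)}(\alpha)=0.$$

*Proof:* Passing to $g(t)=f(\alpha+(\beta-\alpha)t)$ moves the roots to $0,1$ and multiplies all the terms by one nonzero factor. Put $a_k=g^{(k)}(0)$ and $b_k=g^{(k)}(1)$. It is enough to prove, for every $g$ of degree $d\ge2$, that

$$\frac1{d!}\sum_w\ \prod_{k\in D(w)}b_k\prod_{k\notin D(w)}a_k=\prod_{k=0}^{d-2}(b_k-a_k),\tag{4}$$

since in our case $b_0=a_0$. This is a polynomial identity over $\mathbb Q$ in the coefficients of $g$, so we may take them to be real. We have

$$(b_k-a_k)\,g^{(k)}(t_k)=b_k\int_0^{t_k}g^{(k+1)}(t_{k+1})\,dt_{k+1}+a_k\int_{t_k}^1g^{(k+1)}(t_{k+1})\,dt_{k+1}.$$

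Begin with $b_0-a_0=\int_0^1g'(t_1)\,dt_1$ and apply this for $k=1,\dots,d-1$. The result is

$$\prod_{k=0}^{d-1}(b_k-a_k)=g^{(d)}\int_{[0,1]^d}\ \prod_{t_k>t_{k+1}}b_k\prod_{t_k<t_{k+1}}a_k\ \,dt_1\cdots dt_d.$$

Each ordering of $t_1,\dots,t_d$ occupies volume $1/d!$. On cancelling the constant $g^{(d)}=b_{d-1}-a_{d-1}$, we obtain (4).

LEMMA 3.[8] *Let $L\subseteq R$ be a finite extension of $K$. Given finitely many non-negative elements of $L$, there is a $K$-basis of positive elements in which all of them have non-negative coordinates.*

*Proof:* Start with any positive basis and treat the given elements in turn. If one of them, $z$, has a negative coordinate, it also has a positive one. After renumbering and positive rescaling, $z=x_1-x_2+\cdots$. Replace the larger of $x_1,x_2$ by $|x_1-x_2|$. The old basis has non-negative coordinates in the new one, so earlier work is preserved. The number of nonzero coordinates of $z$ has decreased, so the process terminates.

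Now let $\alpha\in R$ have minimal polynomial $f$ of degree $d$ over $K$. Put $L=K(\alpha)$, and let Tr be the trace from $L$ to $K$. The numbers

$$\pi_w=\prod_{k\in D(w)}|f^{(k)}(\alpha)|$$

are positive elements of $L$, by the minimality of $f$. Let $\tau$ be a $K$-embedding of $L$ in $R(\sqrt{-1})$. The average of $\tau(\pi_w)/\pi_w$ over all $w$ is $1$ if $\tau$ is the inclusion. Otherwise it is $0$, by Lemma 2 with $\beta=\tau(\alpha)$. Multiplying by $\tau(z)$ and summing over $\tau$ gives

$$z=\frac1{d!}\sum_w\frac{\operatorname{Tr}(z\pi_w)}{\pi_w}\qquad(z\in L).\tag{5}$$

The coefficients here are positive, so inequalities between traces yield inequalities in $L$.

Suppose that $K$ brackets $|f'(\alpha)|,\dots,|f^{(d-1)}(\alpha)|$. Then there are $c_w\in K$ with $sc_w\le\pi_w\le c_w$. By Lemma 3, choose a positive basis $x_1,\dots,x_d$ in which $1$, all the $\pi_w-sc_w$, and all the $c_w-\pi_w$ have non-negative coordinates. Let $u_1,\dots,u_d$ be the dual basis for the trace form, so that the $i$th coordinate of $z$ is $\operatorname{Tr}(u_iz)$. Writing $h_i=\operatorname{Tr}(u_i)\ge0$, we have

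$$sc_wh_i\le\operatorname{Tr}(u_i\pi_w)\le c_wh_i.$$

Hence, by (5),

$$sh_iU\le u_i\le h_iU,\qquad\text{where }U=\frac1{d!}\sum_w\frac{c_w}{\pi_w}>0.$$

Since $u_i\ne0$, we have $h_i>0$. Replace $x_i,u_i$ by $h_ix_i,\ u_i/h_i$ and renumber. The two bases are still positive and dual, and now

$$su_d\le u_1\le u_2\le\cdots\le u_d.\tag{6}$$

The matrix $B=(\operatorname{Tr}(\alpha u_ix_j))$ has entries in $K$, and duality gives $xB=\alpha x$ and $Bu=\alpha u$. Let $S$ be the $d\times d$ staircase matrix, and define

$$A=BS,\qquad y_1=u_1-su_d,\qquad y_j=u_j-u_{j-1}\quad(j>1).$$

By (6) the $y_j$ are non-negative, and their sum is $(1-s)u_d>0$. Also

$$(Sy)_i=(u_i-su_d)+s(u_d-u_i)=(1-s)u_i.$$

Consequently $x(A-\alpha S)=0$ and $(A-\alpha S)y=0$. Normalizing $x$ and $y$ to probability vectors shows that $\operatorname{val}[A-\alpha S]=0$. We have reached the main result.

THEOREM 1. *Let $K$ be an ordered field, let $s\in K$ with $0<s<1$, and let $\alpha\in R$ have minimal polynomial $f$ of degree $d$ over $K$. The following are equivalent:*

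(a) *$\alpha$ is a value of some $s$-game over $K$;*

(b) *$K$ is $s$-dense in $K(\alpha)$;*

(c) *$K$ brackets each of $|f'(\alpha)|,\dots,|f^{(d-1)}(\alpha)|$;*

(d) *$\alpha$ is the value of a $d\times d$ staircase game over $K$ with parameter $s$.*

*These $\alpha$ form a field $K_s$, the largest subfield of $R$ in which $K$ is $s$-dense. All $s$-games over $K$ are solvable in $K$ if and only if $K_s=K$.*

Indeed, (a) implies (b) by (3), we have just derived (d) from (c), and the other two steps of the cycle are immediate. Any maximal field $F$ as in the preceding section contains all the values, by (3), and consists of values, by (b). It is therefore unique.

The size in (d) is the least possible for one position, because of a known bound:[9] *the value $\alpha$ of an $m\times n$ one-position game has degree at most $\min(m,n)$.* We recall the reason. By the theorem of Shapley and Snow, a real matrix of nonzero value has a nonsingular square submatrix whose determinant is that value times the sum of its cofactors. Apply this to $A-zS$ as $z$ increases to $\alpha$. One choice of rows and columns recurs for $z$ arbitrarily near $\alpha$. Hence some minor of $A-zS$ vanishes at $\alpha$ without vanishing identically. This statement transfers to $R$.

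*Validity of the Minimax Equation.*—We first allow all positive stop probabilities.

THEOREM 2. *All $d\times d$ one-position games over $K$ are solvable in $K$ if and only if $K$ has no proper ordered extension of degree at most $d$. All stochastic games over $K$ are solvable in $K$ if and only if $K$ is real closed.*

*Proof:* Given $\alpha\in R$, choose $c>1$ in $K$ exceeding the numbers in condition (c) and their reciprocals. That condition then holds with $s=c^{-2}$. So every element of degree at most $d$ is the value of a $d\times d$ one-position game, alternatives being repeated if necessary. By the degree bound there are no other values of such games. This gives the first assertion, and shows that the values of all games over $K$ exhaust $R$.

Now fix $s$, and suppose that $1-s$ is not infinitesimal, that is, $1-s\ge1/n$ for some positive integer $n$. The number $s$ itself may be infinitesimal. Since $s^{-n}\ge2$, the set

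$$O=\{z\in R:\ |z|\le s^{-m}\text{ for some positive integer }m\}$$

is a convex subring of $R$, and hence a valuation ring. Denote its valuation by $v$. Recall that a valuation ring is *henselian* if every simple root of the reduction of a monic polynomial lifts to a root in the ring.

THEOREM 3. *Suppose that $1-s$ is not infinitesimal. Then $K_s$ is the largest extension of $K$ in $R$ with the same value group as $K$. All $s$-games over $K$ are solvable in $K$ if and only if $O\cap K$ is henselian and has a real closed residue field.*

*Proof:* The units of $O$ are the $z$ with $s^m\le|z|\le s^{-m}$ for some $m$. So $K$ brackets $z>0$ exactly when $v(z)\in vK$, and the first assertion follows from Theorem 1.

For the second we use three standard facts.[10]

(i) A convex valuation ring of a real closed field is henselian, with real closed residue field.

(ii) The henselization of a valued field has the same value group, and embeds in every henselian valued extension.

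(iii) For a finite extension $L$ of $K$, with bars denoting residue fields, $[L:K]\ge(vL:vK)[\bar L:\bar K]$. Equality holds if $K$ is henselian of residue characteristic zero.

Suppose that $K$ is henselian and $\bar K$ is real closed. Let $L\subseteq K_s$ be finite over $K$. Then $vL=vK$. Also $\bar L=\bar K$, since $\bar L$ is ordered and algebraic over $\bar K$. By (iii), $L=K$.

Conversely, suppose that $K_s=K$. By (i) and (ii) the henselization of $K$ embeds in $K_s$, so $K$ is henselian. Let $\xi\in\bar R$, and lift its minimal polynomial over $\bar K$ to a monic polynomial over $O\cap K$. By (i) the lift has a root $z\in O$ with residue $\xi$. The degree of $K(z)$ is then at most its residue degree, so $vK(z)=vK$ by (iii). Hence $z\in K$. Thus $\bar K=\bar R$, which is real closed.

*Raising the Stop Probability.*—Because Theorem 1 holds in every ordered field, it has a uniform consequence for real games. By a *procedure* we mean a finite tree in which each step either branches on a sign or applies one of $+,-,\times,\div$ to inputs, real constants and earlier results. Its *length* is the greatest number of steps on a path. A procedure *converts* one game into another if it computes the coefficients of the second from those of the first, and the two have exactly the same value $\phi^1$.

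THEOREM 4. *Let $0<s\le r\le\frac12$ be real, and put $\lambda=\log s/\log r$.*

(a) *The real $s$-games of a given format can be converted into staircase games with parameter $r$, of size at most $d$, by a procedure of length at most $C(1+\log\lambda)$. Here $C$ and $d$ depend only on the format.*

(b) *Any procedure that converts all real $2\times2$ one-position $s$-games into $r$-games, with formats from a given finite list, has length at least $\frac14\log\lambda-C'$. Here $C'$ depends only on the list.*

*Proof:* (a) Let $\theta$ be the list of coefficients of a $q^2$-game of the given format, over any real closed field, with $0<q<1$. Apply Theorem 1 to $K=\mathbb Q(\theta,q)$. Since $q^2$-density is $q$-density, $\phi^1$ is the value of a staircase game with parameter $q$ whose payoffs are rational expressions in $\theta,q$.

For each matrix of such expressions, the assertion that it is defined and gives the value $\phi^1$ is a first-order formula in $\theta,q$. Every admissible $\theta,q$, in every real closed field, satisfies one of these formulas. By the compactness theorem finitely many formulas suffice. By elimination of quantifiers, a true one can be selected with finitely many sign tests on polynomials. We thus have a procedure, independent of the input $q$, that converts $q^2$-games into staircase games with parameter $q$. Let $d$ bound their size.

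The same argument applies to inputs with one position and size at most $d$. By the degree bound, it then needs only outputs of size at most $d$. Take the least $j\ge1$ with $r^{2^j}\le s$, so that $j\le1+\log_2\lambda$. Convert $j$ times, with $q=r^{2^{j-1}},\dots,r^2,r$.

(b) For $s\le t<1$ consider the game

$$A=\begin{pmatrix}t&t\\1&t\end{pmatrix},\qquad S=\begin{pmatrix}1&t\\1&1\end{pmatrix}.\tag{7}$$

Its value is $\sqrt t$, since $A-\sqrt t\,S$ has the positive left and right null vectors $(1,\sqrt t)$ and $(\sqrt t-t,\,1-\sqrt t)$.

Apply the compactness argument to condition (b) of Theorem 1. For each format on the list it gives a fixed procedure which, from $r$ and an $r$-game with $\phi^1>0$, computes a $c$ with $rc\le\phi^1\le c$. Appending these to the given procedure increases its length by a constant, say to $n$. We can then compute a number $c(t)$ with

$$1\le c(t)/\sqrt t\le1/r\qquad(s\le t<1).\tag{8}$$

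It remains to bound $n$ from below.[11] Discard the nodes that no $t$ reaches. Fewer than $3^{n+1}$ remain, and every computed result is a rational function of $t$ of degree at most $2^n$. Those that are not identically zero have altogether at most $M=6^{n+1}$ complex zeros and poles, counted with multiplicity. So some interval $(t_0,t_1)\subseteq(s,1)$ contains none of their moduli and satisfies

$$\log(t_1/t_0)\ge\frac{\log(1/s)}{M+1}.$$

All $t$ in this interval follow the same path. There $c(t)$ is a constant times $t^k$, with $k$ an integer, times at most $M$ factors $(1-z/t)^{\pm1}$ with $|z|\le t_0$ or $(1-t/z)^{\pm1}$ with $|z|\ge t_1$. For $2t_0\le t\le t_1/2$ each factor has modulus between $\frac12$ and $2$. Compare (8) at $2t_0$ and $t_1/2$. Since $|k-\frac12|\ge\frac12$, we get

$$\big(t_1/(4t_0)\big)^{1/2}\le4^M/r,$$

which is trivially true also when $t_1<4t_0$. As $r\le\frac12$, it follows that $\log(t_1/t_0)\le4(M+1)\log(1/r)$. Hence $\lambda\le4(M+1)^2\le36^{n+2}$, and $n\ge\frac14\log\lambda-2$. This completes the proof.

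For $r=\frac12$ and $s\to0$, the cost is thus of the exact order $\log\log(1/s)$. We make no claim about how the constants grow with the format.

*Examples and Applications.*—1. Any $s$-game becomes a game with constant discount factor $1-s$ if the excess stop probability is diverted to an extra absorbing position with no payments. Hence the values of games with this discount factor also form the field $K_s$, and Theorem 3 applies to them. A staircase game becomes a game with *deterministic* transitions: it is repeated if $i<j$ and absorbed otherwise.

Since $\mathbb Q$ is $s$-dense in $\mathbb R$, every real algebraic number of degree $d$ is the value of this one $d\times d$ rule of play, for suitable rational payoffs, at any prescribed rational discount factor in $(0,1)$. This strengthens the representation of Asadi and Chatterjee, by fixing the law of motion in advance. For instance, at discount factor $\frac12$ the payoff rows $(1,1,\frac12)$, $(1,1,1)$, $(2,1,1)$ give the value $\sqrt[3]2$.

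2. For rational $s$, the ring $O\cap K$ consists of the finite elements of $K$. So if (2) holds in $K$ for one rational discount factor in $(0,1)$, it holds for all. The fields in question are known as *almost real closed*.[12]

An example is the field $\mathbb R((t))$ of formal Laurent series, with $t$ a positive infinitesimal. Every game over it with a real discount factor in $(0,1)$ is solvable in it. The game (7) is not, and the failure leaves a gap. The most that a stationary strategy over this field secures for the first player is a Laurent series below $\sqrt t$, and so is at most a finite multiple of $t$. Every such strategy of the second player concedes at least some positive real amount.

3. Attia and Oliu-Barton[13] express $\phi^k$ as the root of an equation $\operatorname{val}[A-zS]=0$ whose entries are the determinants in Shapley's formula for $H^k$. After scaling, this is a reduction to one position, but its stop probabilities may be as small as $s^N$. By Theorem 1 no such loss is necessary.

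4. Perron's theorem, that a positive matrix has a positive eigenvector, is known to hold in real closed fields.[14] It holds in no other ordered field. Let $L\subseteq R$ have degree $d>1$ over $K$, and take positive dual bases $x,u$ as in (6), with $s$ small enough. Apply Lemma 3 to the products $u_ix_j$. The sum of the resulting coordinates is a linear form positive on all these products, and it can be written $z\mapsto\operatorname{Tr}(\rho z)$ with $\rho\in L$.

The positive matrix $Q=(\operatorname{Tr}(\rho u_ix_j))$ satisfies $xQ=\rho x$. If $Qy=\mu y$ with $y$ positive and over $K$, multiplication by $x$ gives $\rho=\mu\in K$. But then $Q=\rho I$, which is not a positive matrix.

5. Let $V_n$ be von Neumann's minimax theorem[15] for ratios $xAy/xSy$ of size $n\times n$, with $S$ positive. For $n\ge2$, *$V_{n-1}$ implies $V_n$ in all ordered fields if and only if $n=4$.* We use Theorem 2 in both directions.

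Assume $V_3$, and let $\alpha\in R$ have degree four. Its minimal polynomial splits over $R$ into two quadratics, so the resolvent cubic has a root in $R$, and hence in $K$. The Galois group is then a 2-group. Therefore $K(\alpha)$ contains a quadratic extension of $K$, contrary to $V_3$.

For $n\ne4$, let $K$ consist of the real numbers reached from $\mathbb Q$ by finite towers of real extensions of degree less than $n$. This field satisfies $V_{n-1}$. The Galois group of the normal closure of such a tower has no composition factor of order above $(n-1)!$, whereas the symmetric group on $n$ letters has one. So a real root of a rational polynomial of degree $n$ with symmetric Galois group lies outside $K$, and $V_n$ fails.

---

[1] Shapley, L. S., *Proc. Nat. Acad. Sci.*, **39**, 1095–1100 (1953). Our equation (2) is his equation (4).

[2] This use of Tarski's principle is due to Bewley, T., and Kohlberg, E., *Math. Oper. Res.*, **1**, 197–208 (1976). See also Avrachenkov, K., Ejov, V., Filar, J. A., and Moghaddam, A., *Dyn. Games Appl.*, **9**, 1026–1041 (2019).

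[3] Weyl, H., *Contributions to the Theory of Games I*, Annals of Mathematics Studies No. 24, Princeton, 1950, pp. 19–25.

[4] See, for example, Parthasarathy, T., and Raghavan, T. E. S., *J. Optim. Theory Appl.*, **33**, 375–392 (1981).

[5] Asadi, A., and Chatterjee, K., "Values of Absorbing Recursive Games Express All Real Algebraic Numbers," arXiv:2609.11583 (2026). They also certify a value by positive left and right eigenvectors of multiplication matrices. The conjecture is in Oliu-Barton, M., and Vigeral, G., *Oper. Res. Lett.*, **51**, 555–559 (2023).

[6] The choice of an element of least degree follows Kaplansky, I., *Duke Math. J.*, **9**, 303–321 (1942). The integration from either end is the idea of the mixed Taylor formulas of Lombardi, H., Lecture Notes in Mathematics No. 1524, Springer, 1992, pp. 323–345.

[7] This identity may be compared with Thom's lemma, by which distinct real roots are distinguished by the signs of the derivatives. See Coste, M., and Roy, M.-F., *J. Symbolic Comput.*, **5**, 121–129 (1988), and Lombardi's formulas cited in note 6.

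[8] This is a version, over a field, of the Perron transformations used by Zariski, O., *Ann. Math.*, **41**, 852–896 (1940).

[9] Oliu-Barton, M., *Math. Oper. Res.*, **46**, 255–267 (2021); Shapley, L. S., and Snow, R. N., in the volume of note 3, pp. 27–35.

[10] Engler, A. J., and Prestel, A., *Valued Fields*, Springer, 2005, Chapters 3–5.

[11] For related lower bounds on approximating square roots, see Bshouty, N. H., Mansour, Y., Schieber, B., and Tiwari, P., *Inform. Process. Lett.*, **63**, 211–213 (1997).

[12] Delon, F., and Farré, R., *J. Symbolic Logic*, **61**, 1121–1152 (1996). Henselian valuations also describe the ordered fields that satisfy Rolle's theorem: Brown, R., Craven, T. C., and Pelling, M. J., *Illinois J. Math.*, **30**, 66–78 (1986).

[13] Attia, L., and Oliu-Barton, M., *Proc. Nat. Acad. Sci.*, **116**, 26435–26443 (2019).

[14] Eaves, B. C., Rothblum, U. G., and Schneider, H., *Linear Algebra Appl.*, **220**, 123–150 (1995).

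[15] von Neumann, J., *Ergebnisse eines Math. Kolloquiums*, **8**, 73–83 (1937).
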